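# The Sample Cost of Overestimating the Dimension in Geometry Reconstruction from Euclidean Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex methods that reconstruct $n$ points from a random subset of their distances take the embedding dimension $r$ as an input. We ask how many distances the method MatrixIRLS of Ghosh, Tasissa and Kümmerle needs when it is given $r+s$ instead. For fixed $r$ and $s$, with the smoothing parameter read off the current iterate, local quadratic convergence has a sharp threshold at
$$\binom n2\Big(\frac{q\log n}{n}\Big)^{1/q}\ \text{ distances},\qquad q=\lfloor s/2\rfloor+1 .$$
Thus one surplus dimension is free, while two raise the cost from order $n\log n$ to order $n^{3/2}\sqrt{\log n}$. The result holds for all configurations in general position, without incoherence. The proof rests on a fact that involves no algorithm: above this threshold, and not below it, every symmetric Gram matrix of rank at most $r+s$ that fits the data contains the true coordinates in its range.

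## 1 Introduction

Euclidean distance geometry (EDG) asks for a point configuration when only some of its pairwise distances are known. In molecular conformation and sensor localization, the dimension is dictated by physics. In dimension reduction and in the embedding of non-spatial data it is unknown, and a natural precaution is to choose it generously.

**Problem 1.** Let $P=[\mathbf p_1,\dots,\mathbf p_n]\in\mathbb R^{r\times n}$ be centered and in *general position*, meaning that any $r+1$ of the points are affinely independent. Each pair $\{i,j\}$ belongs to $\Omega$ independently with probability $p$. Given $\|\mathbf p_i-\mathbf p_j\|^2$ for $\{i,j\}\in\Omega$ and an estimate $\tilde r=r+s$ with $s\ge0$, recover $X^0=P^\top P$.

Ghosh, Tasissa and Kümmerle [GTK24] approach EDG with MatrixIRLS, an iteratively reweighted least squares (IRLS) method for a smoothed log-det objective. Their algorithm accepts any $\tilde r$. Their theorem, which gives local quadratic convergence from $O(\nu rn\log n)$ distances at coherence $\nu$, assumes $s=0$.

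The case $s>0$ is delicate because the method does not enforce positive semidefiniteness, and because the dual basis element $v_{ij}$ of an unobserved pair has rank two. Once $s\ge2$, the whole line $X^0+\tau v_{ij}$ consists of exact solutions of admissible rank, even if only one distance is missing. This suggests failure at every sampling rate. On the other hand, the log-det weights keep favoring low rank, which suggests that overestimation is harmless. We show that the outcome depends on the sampling rate, and we locate the transition.

### 1.1 Our Contribution

Theorem 4.1 gives the following thresholds for local quadratic convergence.

| Surplus $s$ | Number of distances |
|---|---|
| $0,\ 1$ | $\frac12\,n\log n$ |
| $2,\ 3$ | $\frac12\,n^{3/2}(2\log n)^{1/2}$ |
| $4,\ 5$ | $\frac12\,n^{5/3}(3\log n)^{1/3}$ |
| $2q-2,\ 2q-1$ | $\frac12\,n^{2-1/q}(q\log n)^{1/q}$ |

The algorithm of [GTK24] additionally takes a running minimum of the smoothing parameters. With that safeguard, we prove the lower bound for every $s$ and the upper bound for $s\le2$.

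Theorem 4.2 shows that the same thresholds govern all exact fits of rank at most $\tilde r$, whichever solver produced them. Theorem 4.3 is a quantitative version, which takes the place of the tangent space restricted isometry property (RIP) of [GTK24]. Limitations and all proofs are in the Supplementary Material.

## 2 Related Work

The dual basis approach to EDG is due to Tasissa and Lai [TL19], who analyze a convex relaxation. Riemannian methods with known dimension are studied in [SCT24]. For generic points, identifiability in the correct dimension sets in at about $\frac12n\log n$ distances [LNPR23], in agreement with the first row of our table. The benefit of extra dimensions for the optimization landscape is studied in [Cri26] for complete distance data.

Low-rank IRLS has been analyzed under null space properties [FRW11, KS18]; see [KMS26] for recent results on its nuclear norm version. No null space property of order two holds for incomplete distances. The results closest to ours are the local quadratic rates in [KM21] for matrix completion and in [GTK24] for EDG. Both require $\tilde r=r$. The near-optimal Gauss–Newton guarantee of [CLY26] also works at the true rank.

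With an overestimated rank, linear [ZFZ21] and quadratic [LZ24] rates are known under an RIP at the overestimated rank, which fails here. For entrywise sampling, Chen and Li [CL19] handle rank mismatch through an incoherence regularizer. Ma and Fattahi [MF24] show that unregularized gradient descent reaches an accuracy set by the size of its initialization. Vaknin Laufer and Nadler [VN25] observe empirically that a Gauss–Newton method tolerates overestimation. We know of no earlier quadratic rate for entry or distance sampling with an overestimated rank, and of no earlier appearance of the exponents $2-1/q$ in this context.

Our proofs borrow the density theorem for semi-algebraic relations [FPS16], pseudo-Euclidean frameworks as in [GT14], and, for Theorem 4.1(c), the error bound argument from Levenberg–Marquardt theory [YF01]. The threshold at which every $q$ vertices of a random graph have a common neighbor is classical [Spe90].

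## 3 MatrixIRLS with an Overestimated Dimension

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\sigma_i$ for singular values, and $J=I-\frac1n\mathbf 1\mathbf 1^\top$. The primal and dual bases of [TL19, GTK24] are
$$w_{ij}=(e_i-e_j)(e_i-e_j)^\top,\qquad v_{ij}=-\tfrac12J(e_ie_j^\top+e_je_i^\top)J .$$

**Definition 3.1.** A *completion* is a symmetric, possibly indefinite, matrix $X$ with $X\mathbf 1=0$ and $\langle w_{ij},X\rangle=\|\mathbf p_i-\mathbf p_j\|^2$ for all $\{i,j\}\in\Omega$. The completions form the affine space $X^0+\mathcal K$, where $\mathcal K=\operatorname{span}\{v_{ij}:\{i,j\}\notin\Omega\}$. The *distance error* of $H\in\mathcal K$ is the matrix $\Delta$ with entries $\Delta_{ij}=H_{ii}+H_{jj}-2H_{ij}$.

The matrix $\Delta$ vanishes on $\Omega$ and on the diagonal, and $H=\sum_{i<j}\Delta_{ij}v_{ij}=-\frac12J\Delta J$. We regard completions and elements of $\mathcal K$ as operators on $\mathbf 1^\perp$.

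**Algorithm 1 (MatrixIRLS).** Start from a completion $X^{(1)}$ and $\epsilon_0=\infty$. For $k=1,2,\dots$:

1. Set $\epsilon_k=\sigma_{\tilde r+1}(X^{(k)})$ (*plain rule*), or $\epsilon_k=\min(\epsilon_{k-1},\sigma_{\tilde r+1}(X^{(k)}))$ (*monotone rule*).
2. Set $S_k=\max(|X^{(k)}|,\epsilon_k)$, applied to the eigenvalues.
3. Let $X^{(k+1)}$ minimize $\|S_k^{-1/2}XS_k^{-1/2}\|_F$ over all completions $X$.

If $\epsilon_k=0$, step 3 is understood as the limit $\epsilon_k\downarrow0$. This limit is the minimizer among completions whose range lies in that of $X^{(k)}$, with $S_k$ inverted on that range.

Step 3 is the weighted least squares step of [GTK24]. That paper uses the monotone rule and starts from the completion of least Frobenius norm. Its local theorem begins at an iterate where the two rules agree and shows that they continue to agree.

## 4 Theoretical Analysis

Section 4.1 states the threshold, and Section 4.2 gives the structural results behind it. Throughout, $r\ge1$, $s\ge0$ and $\eta\in(0,1)$ are fixed, and $q=\lfloor s/2\rfloor+1$. "With high probability" refers to $n\to\infty$. We consider the two regimes
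$$np^q\ge(1+\eta)\,q\log n, \tag{1}$$
$$np^q\le(1-\eta)\,q\log n. \tag{2}$$

### 4.1 Local Convergence Analysis of Algorithm 1

**Theorem 4.1 (Sharp threshold for an overestimated dimension).** With high probability, the following holds simultaneously for all $P$ in general position.

**(a)** Under (1), there is $C=C(P,\Omega)$ such that every run of the plain rule with $\|X^{(1)}-X^0\|<1/C$ satisfies
$$\|X^{(k+1)}-X^0\|\le C\|X^{(k)}-X^0\|^2\quad\text{for all }k .$$
If $s\le2$, every such run of the monotone rule satisfies $C\|X^{(k+1)}-X^0\|\le(C\|X^{(1)}-X^0\|)^{2^k}$.

**(b)** Under (2), for either rule, every neighborhood of $X^0$ contains a completion $\hat X$ whose run stays farther than some $d>0$ from $X^0$ forever. For each $K$, the first $K$ iterates of every run started sufficiently near $\hat X$ also stay farther than $d$ from $X^0$.

**(c)** Suppose (2) holds, $s=2$ and $np\ge20\log n$. Then every neighborhood of $X^0$ contains a nonempty open set of completions from which either rule converges to an indefinite matrix of rank $r+2$.

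Parts (a) and (b) are deduced from monotone properties of $\Omega$. They therefore also hold when $\lfloor p\binom n2\rfloor$ pairs are drawn without replacement, which is the sampling model of [GTK24].

### 4.2 Low-Rank Completions and an Inequality on Tangent Spaces

**Theorem 4.2 (Structure of all low-rank completions).** With high probability, the following holds for all $P$ in general position. Under (1), for every completion $X$ of rank at most $r+s$, the distance error of $X-X^0$ has at least $r+1$ zero rows, and $\operatorname{range}X\supseteq\operatorname{range}X^0$. Under (2), there are completions of rank at most $r+s$, arbitrarily close to $X^0$, for which this inclusion fails.

So above the threshold, every fit of admissible rank has $r+1$ points whose distances to all other points are correct.

The exponent has a geometric explanation. Each pair of surplus dimensions forms a hyperbolic plane, in which every point can absorb the error in one distance. With $q-1$ such planes, a set of $q$ points with no common neighbor in $\Omega$ can be misplaced without violating the data. The work lies in showing that no obstruction survives above the threshold at which such sets disappear.

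For an $r$-dimensional subspace $V\subset\mathbf 1^\perp$, let $H_{11},H_{12},H_{22}$ be the blocks of $H$ with respect to $V$ and its orthogonal complement in $\mathbf 1^\perp$. Then $H_{22}$ is the component of $H$ normal to the rank-$r$ manifold at a matrix with range $V$.

**Theorem 4.3 (Tangent space inequalities).** Under (1), with high probability, every $P$ in general position admits a constant $C$ and a neighborhood $\mathcal N$ of $\operatorname{range}X^0$ such that, for all $V\in\mathcal N$, $H\in\mathcal K$ and $y\in V^\perp\cap\mathbf 1^\perp$,
$$\|H\|\le C\sigma_2(H_{22}), \tag{3}$$
$$\|H_{12}y\|\le C\Big(\|H_{22}y\|+\sqrt{\|H_{22}\|\,\sigma_{s+1}(H_{22})}\;\|y\|\Big). \tag{4}$$

A tangent space RIP yields (3) with $\sigma_1$ in place of $\sigma_2$. Inequality (4) controls the tangent component direction by direction. It keeps the least squares step accurate even when $\epsilon_k$ is arbitrarily small compared with the current error.

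## 5 Conclusion

For a local guarantee, MatrixIRLS with the plain rule tolerates exactly one surplus dimension at the optimal sample size. Beyond that, its cost is governed by common neighborhoods in the sampling graph. Natural next questions are the monotone rule for $s\ge3$ and the behavior from the least-norm starting point.

# Supplementary Material

## A Limitations

The convergence results are local, and their constants come from compactness and are not explicit. For the monotone rule with $s\ge3$, only the lower bound is proved. Below the threshold, we obtain an open set of starts that fail forever only in the setting of Theorem 4.1(c), and we do not claim that the least-norm start fails. The thresholds are not information-theoretic: convex relaxations, for example, need no dimension estimate. We report no numerical experiments.

## B Properties of the Sampling Graph

We view $\Omega$ as a graph on $[n]$. Let $N(T)$ be the set of common neighbors of $T\subset[n]$, with $N(\emptyset)=[n]$, and put $\mathcal T=\{N(T):|T|<q\}$. A set $A$ is *$\gamma$-small* if $|A\cap L|\le\gamma|L|$ for all $L\in\mathcal T$.

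Adding edges only shrinks $\mathcal K$. In proving Theorems 4.2 and 4.3 under (1), we may therefore assume $np^q=\lambda:=(1+\eta)q\log n$.

**Lemma B.1.** There is $\gamma=\gamma(q,\eta)\in(0,\frac12]$ such that, for every fixed $\beta>0$, with high probability:

- **(G1)** $\frac12np^{|T|}\le|N(T)|\le2np^{|T|}$ whenever $|T|<q$.
- **(G2)** If $L,L'\in\mathcal T$, $A\subset L$, $A'\subset L'$, $|A|\ge\beta|L|$ and $|A'|\ge\beta|L'|$, then an edge joins $A$ to $A'$.
- **(G3)** If $\mathcal S$ is a nonempty family of $q$-sets with union $A$, and $|N(B)\setminus A|\le r$ for all $B\in\mathcal S$, then $A$ is not $\gamma$-small.

*Proof.* Since $np^{q-1}\ge n^{1/q}$, (G1) follows from Chernoff's inequality and a union bound.

For (G2), fix $T,T'$ and expose the edges meeting $T\cup T'$. Assume that $L=N(T)$ and $L'=N(T')$ satisfy (G1) and that $|L|\le|L'|$. Then $p|L|\ge\lambda/2$. Between any admissible $A,A'$, at least $\beta^2|L||L'|/4$ pairs are unexposed. The failure probability is thus at most
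$$4^{|L'|}e^{-\beta^2\lambda|L'|/8}\le e^{-n^{1/q}/2},$$
and there are $O(n^{2q})$ choices of $T,T'$.

For (G3), fix a small $\alpha>0$. Call a family of $q$-sets *spread* if every $T$ with $|T|<q$ lies in at most $\alpha p^{|T|-q}$ members. A spread family has $t\le\alpha n/\lambda$ members, so it covers $o(n)$ vertices. Each uncovered vertex lies in $\bigcup_BN(B)$, independently of the others, with probability at least
$$tp^q-\sum_{B\ne B'}p^{|B\cup B'|}\ge tp^q(1-2^q\alpha).$$
Here we grouped the sets $B'$ according to $B\cap B'$. For small $\alpha$, the resulting binomial variable has mean $\mu\ge(1+\eta/2)qt\log n$. It is at most $\kappa\mu$ with probability at most
$$e^{-\mu(1-\kappa+\kappa\log\kappa)}\le n^{-(1+\eta/4)qt},$$
provided $\kappa=\kappa(\eta)>0$ is small. There are at most $n^{qt}$ families of size $t$. Hence, with high probability, every spread family of any size $t\ge1$ satisfies
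$$\Big|\bigcup_BN(B)\Big|\ge\kappa t\log n. \tag{5}$$

Let $\mathcal S$ be as in (G3). It is not spread, because otherwise (5) would give $\kappa|\mathcal S|\log n\le(q+r)|\mathcal S|$. In a maximal spread subfamily, some $T$ with $|T|<q$ therefore lies in exactly $t=\lfloor\alpha p^{|T|-q}\rfloor\ge\alpha np^{|T|}/(2\lambda)$ members. These members form a spread family, and their common neighborhoods lie in $N(T)$. By (5) and (G1), for large $n$,
$$|A\cap N(T)|\ge(\kappa\log n-r)t\ge\frac{\kappa\alpha}{8(1+\eta)q}|N(T)|.$$
Take $\gamma$ smaller than this constant. ∎

We use the following special case of [FPS16, Corollary 1.2]. *For all $R$ and $\theta>0$ there is $\beta>0$ with the following property. If $(\xi_i)_{i\in L}$ and $(\zeta_j)_{j\in L'}$ are finite families in $\mathbb R^R$, and $|\langle\xi_i,\zeta_j\rangle|>\delta$ for at least $\theta|L||L'|$ pairs, then this inequality holds on all of $A\times A'$ for some $A\subset L$, $A'\subset L'$ with $|A|\ge\beta|L|$ and $|A'|\ge\beta|L'|$.* Repeated vectors are allowed, since they can be distinguished by an unused extra coordinate.

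**Lemma B.2.** For all $R$ and $\gamma>0$ there is $\beta>0$ such that (G2) implies the following. If $\Gamma$ is symmetric of rank at most $R$, and $|\Gamma_{ij}|\le\delta$ on $\Omega$, then there is $Z_0\subset[n]$ with $\gamma$-small complement such that $|\Gamma_{ij}|\le R^2\delta$ for all $i,j\in Z_0$.

*Proof.* Put $h=\lceil4R/\gamma\rceil$ and $\theta=1/(4h^2)$, and take $\beta$ from the cited result. Call $(i,j)$ *large* if $|\Gamma_{ij}|>\delta$. No edge is large. By (G2), the large pairs therefore have density less than $\theta$ in $L\times L'$ for all $L,L'\in\mathcal T$.

Say that a list of indices *spans* $i$ if row $i$ of $\Gamma$ is a combination of the listed rows with coefficients of $\ell_1$-norm at most $R$. Among any $h+1$ rows, a basis of maximal volume spans all the others, by Cramer's rule. By symmetry, a list of $h$ independent uniform elements of $L$ fails to span a further independent uniform element with probability at most $R/(h+1)\le\gamma/4$.

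Let $L^\circ$ consist of those $i\in L$ that such a random list spans with probability at least $3/4$. Markov's inequality gives $|L\setminus L^\circ|\le\gamma|L|$. So $Z_0=\bigcup_{L\in\mathcal T}L^\circ$ has $\gamma$-small complement.

For $i\in L^\circ$ and $j\in (L')^\circ$, draw independent lists from $L$ and $L'$. With probability at least $1-\frac14-\frac14-h^2\theta>0$, they span $i$ and $j$ respectively and have no large pair between them. Expanding in both indices gives $|\Gamma_{ij}|\le R^2\delta$. ∎

## C Proof of the Structure Theorem and the Tangent Space Inequalities

Put $R=2r+2q+1$. Fix a large $n$ and a graph satisfying (G1)–(G3), with $\beta$ from Lemma B.2. From now on, constants may depend on this graph and on $P$.

For a subspace $V$, let $\mathcal L=\mathbb R\mathbf 1\oplus V$ and $\mathcal D=\mathcal L^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal D$. Then $H_{22}=-\frac12\Pi\Delta\Pi$ on $\mathcal D$.

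For $V=\operatorname{range}X^0$, general position says that restricting $\mathcal L$ to any $r+1$ coordinates is an isomorphism. This remains true, with uniformly bounded inverses, on a compact neighborhood $\mathcal N$. In particular, a nonzero element of $\mathcal L$ has at most $r$ zeros.

Let $\rho(\Delta)$ be the $(r+1)$-st smallest of the numbers $\max_j|\Delta_{ij}|$, $i\in[n]$.

**Proposition C.1.** For $H\in\mathcal K$ with distance error $\Delta$:

(i) $\rho(\Delta)^2\le C\|\Delta\|\,\sigma_{2q}(\Pi\Delta\Pi)$ for all $V\in\mathcal N$, with $C$ independent of $H$ and $V$.

(ii) If $\operatorname{rank}(X^0+H)<r+2q$, then $\rho(\Delta)=0$.

*Proof.* If (i) fails, there are sequences $V$ and $\Delta$, indexed by $\nu\to\infty$, with $\|\Delta\|=1$, $\rho=\rho(\Delta)>0$ and
$$\sigma_{2q}(\Pi\Delta\Pi)\le\delta:=\rho^2/\nu .$$
If (ii) fails, take the constant sequences given by $V=\operatorname{range}X^0$ and the counterexample $\Delta$, and again put $\delta=\rho^2/\nu$.

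We take all limits along a fixed free ultrafilter. Then every nonnegative sequence has a limit in $[0,\infty]$, and choices from finite sets may be assumed constant. Write $f\lesssim g$ if $\lim f/g<\infty$, and $f\ll g$ if $\lim f/g=0$.

In both cases, $\Delta$ is within $\delta$ of a symmetric matrix of rank at most $R$. In case (i) this holds because $\operatorname{rank}(\Delta-\Pi\Delta\Pi)\le2r+2$. In case (ii) it holds because $\operatorname{rank}\Delta\le\operatorname{rank}H+2$.

Call $Z\subset[n]$ *null* if $|Z|\ge r+1$ and $|\Delta_{ij}|\lesssim\delta$ for all $i,j\in Z$. Lemma B.2 provides a null set $Z_0$ with $\gamma$-small complement. By (G1),
$$|Z_0\cap N(T)|\ge2r+1\qquad\text{whenever }|T|<q. \tag{6}$$

Call a $q$-set $B$ *strong on $Z$* if there are positive sequences $\mu_i$, $i\in B$, such that
$$\mu_i\gg\delta,\qquad\mu_i\mu_{i'}\gg\delta|\Delta_{ii'}|\qquad(i,i'\in B), \tag{7}$$
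$$\|(\Delta c)|_Z\|\gtrsim\max_{i\in B}\mu_i|c_i|\quad\text{uniformly over vectors $c$ supported on }B. \tag{8}$$
We show that the sets that are strong on $Z_0$ violate (G3).

*Step 1: some set is strong on $Z_0$.* For $l=1,\dots,q$, use (6) to choose a row $j_l\in Z_0\cap N(\{i_1,\dots,i_{l-1}\})$ with an entry of modulus at least $\rho$. Let $i_l$ be the position of its entry of largest modulus. This row vanishes at $i_1,\dots,i_{l-1}$, so the $i_l$ are distinct.

The matrix $(\Delta_{j_li_{l'}})$ is triangular, and each diagonal entry is largest in modulus in its row. Its inverse therefore has norm $\lesssim1/\rho$. So (7) and (8) hold with all $\mu_i=\rho$.

*Step 2: if $B$ is strong on a null set $Z$, then there are vectors $c$ supported on $B$ with $(\Delta c)|_Z\to\psi|_Z$ for some nonzero $\psi\in\lim\mathcal L$.*

Write $(\Delta c)|_Z$ as an element of $\mathcal L|_Z$ plus an orthogonal remainder $u=u(c)$. Extended by zero, $u$ lies in $\mathcal D$, and $u^\top\Delta c=\|u\|^2$. If $\min_{c\neq 0}\|u\|/\|(\Delta c)|_Z\|\to0$, normalized minimizers prove the claim. Otherwise $\|u\|\gtrsim\|(\Delta c)|_Z\|$ uniformly, and we derive a contradiction. Choose $\pi=\pi(c)$ supported on $Z$, linear in $c$, with $c-\pi\in\mathcal D$ and $\|\pi\|\lesssim\|c\|$.

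In case (i), pick $\theta\gg\delta$ such that (7) still holds with $\theta$ in place of $\delta$. By (8), $\|c\|\ll\|u\|/\theta$ and $|c^\top\Delta c|\ll\|u\|^2/\theta$. Put $z=-\pi\pm u/\theta$ and $y=c+z\in\mathcal D$. Then
$$y^\top\Delta y=\pm2\|u\|^2/\theta+c^\top\Delta c-2\pi^\top\Delta c+z^\top\Delta z .$$
Here $|\pi^\top\Delta c|\lesssim\|c\|\|u\|$, and $|z^\top\Delta z|\lesssim\delta\|u\|^2/\theta^2$ because $Z$ is null. So the last three terms are $\ll\|u\|^2/\theta$.

Since $\|y\|=(1+o(1))\|u\|/\theta$, each sign gives a $q$-dimensional subspace of $\mathcal D$ on which $y^\top\Delta y=\pm(2+o(1))\theta\|y\|^2$. Thus $\Pi\Delta\Pi$ has $q$ eigenvalues above $\theta$ and $q$ below $-\theta$. This contradicts $\sigma_{2q}(\Pi\Delta\Pi)\le\delta$.

In case (ii), $\Delta$ vanishes on $Z\times Z$, and $c\mapsto u(c)$ is injective. Let $\mathcal E$ be the $r$-dimensional space of vectors with sum zero supported on $r+1$ fixed points of $Z$. Consider the bilinear form $X^0+H$ on the three spaces $\{u(c)\}$, $\mathcal E$ and $\{c-\pi(c)\}$. The first is orthogonal to itself and to $\mathcal E$. The form is positive definite on $\mathcal E$. The first and third spaces are paired by $-\frac12\langle u(c),u(c')\rangle$, which is nondegenerate.

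The resulting matrix is block anti-triangular with invertible anti-diagonal blocks. Hence $\operatorname{rank}(X^0+H)\ge r+2q$, a contradiction.

*Step 3: if $B$ is strong on $Z_0$, then all but at most $r$ vertices of $N(B)$ belong to sets that are strong on $Z_0$.*

Take $c$ and $\psi$ from Step 2. For $i\in B$, let
$$Z_i=\{j\in Z_0\cap N(B\setminus\{i\}):\psi_j\ne0\},\qquad Z'=\bigcup_{i\in B}Z_i .$$
By (6), $|Z_i|\ge r+1$. A row $j\in Z_i$ vanishes on $B\setminus\{i\}$, so $c_i\Delta_{ji}\to\psi_j\ne0$. Since (8) gives $\mu_i|c_i|\lesssim1$, we obtain
$$|\Delta_{ji}|\gtrsim\mu_i\qquad(j\in Z_i). \tag{9}$$
In particular, $B$ is strong on $Z'$.

Let $w\in N(B)$ satisfy $\psi_w\ne0$, which excludes at most $r$ vertices. Put $\mu_w=\max_{j\in Z'}|\Delta_{jw}|$.

Suppose that $\mu_w\lesssim\delta$. Then $Z'\cup\{w\}$ is null, and Step 2 applied to it gives $c'$ and $\psi'\ne0$. Row $w$ vanishes on $B$, so $\psi'_w=0$. On $Z_i$ we have $\psi'=\lim(c_i'/c_i)\,\psi$. As $|Z_i|\ge r+1$, the vector $\psi'$ is a nonzero multiple of $\psi$ everywhere. This contradicts $\psi_w\ne0$.

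Hence $\mu_w\gg\delta$. Let the maximum be attained at $j_*\in Z_i$, and put $B'=(B\setminus\{i\})\cup\{w\}$. Condition (7) holds for $B'$ because row $w$ vanishes on $B$. For $x$ supported on $B'$,
$$|(\Delta x)_{j_*}|=\mu_w|x_w|,\qquad|(\Delta x)_j|\ge|\Delta_{jl}||x_l|-\mu_w|x_w|\quad(l\in B\setminus\{i\},\ j\in Z_l).$$
Together with (9), these give (8). So $B'$ is strong on $Z_0$.

*Conclusion.* Taking $c=e_i$ in (8) shows that a set that is strong on $Z_0$ is disjoint from $Z_0$. The union of all such sets is therefore $\gamma$-small. By Steps 1 and 3, this contradicts (G3). ∎

**Proof of Theorem 4.2 under (1).** Since $s<2q$, Proposition C.1(ii) gives $r+1$ zero rows. For every $y\perp\mathbf 1$ supported on their indices, $Xy=X^0y$. By general position, these vectors fill $\operatorname{range}X^0$. The assertion under (2) is proved in Appendix E. ∎

**Proof of Theorem 4.3.** Suppose $\sigma_2(H_{22})=0$. By Proposition C.1(i), $\Delta$ has $r+1$ zero rows. The corresponding coordinate vectors span a complement of $\mathcal D$, so $\operatorname{rank}\Delta=\operatorname{rank}H_{22}\le1$. A symmetric matrix of rank at most one with zero trace is zero, so $H=0$. Compactness of $\mathcal N$ and of the unit sphere of $\mathcal K$ now gives (3).

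For $y\in\mathcal D$, write $\Delta y=\psi+\Pi\Delta y$ with $\psi\in\mathcal L$. Evaluating this identity on the $r+1$ smallest rows gives
$$\|\psi\|\le C\big(\|\Pi\Delta y\|+\rho(\Delta)\|y\|\big).$$
We have $\|H_{12}y\|\le\|\psi\|/2$ and $\Pi\Delta y=-2H_{22}y$. So (4) follows from Proposition C.1(i), (3) and $s+1\le2q$. ∎

## D Proof of Local Quadratic Convergence

This appendix uses only (3) and (4). Let $X$ be a completion, and let $X^+$ be the result of one step with smoothing parameter $\epsilon$. Put
$$t=\|X-X^0\|,\qquad\bar\epsilon=\sigma_{\tilde r+1}(X)\le t,\qquad\vartheta=t\max(1,\bar\epsilon/\epsilon).$$

**Lemma D.1.** There are $c,C>0$ such that, if $0<\epsilon\le t$ and $\vartheta\le c$, then:

(i) $t\le C\sigma_{r+2}(X)$.

(ii) $\|X^+-X^0\|\le C\vartheta t$.

(iii) If $s\ge1$ and $\epsilon\le\bar\epsilon$, then $\sigma_{\tilde r}(X^+)\,\sigma_{\tilde r+1}(X^+)\le C\vartheta^2t\bar\epsilon$.

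*Proof.* Take blocks with respect to the top-$r$ eigenspace $V\in\mathcal N$ of $X$. Then $X=\operatorname{diag}(\Lambda,N)$, where $\Lambda\succ0$ has bounded inverse and $\|N\|\le t$. Put $E=X-X^0\in\mathcal K$. As $X^0$ has rank $r$,
$$X^0_{22}=E_{21}(X^0_{11})^{-1}E_{12},\qquad E_{22}=N-X^0_{22}. \tag{10}$$
By (3), $t\le C\sigma_2(N)+Ct^2$, which proves (i).

*A weighted form of (4).* Let $\tau_0=\max(\epsilon,\bar\epsilon)$, and put $R_\tau=\max(|N|,\tau)$. We claim that, for $\tau\in[\tau_0,t]$ and $H\in\mathcal K$,
$$H_{22}=N+R_\tau^{1/2}MR_\tau^{1/2},\quad\|M\|\le\tfrac12\quad\Longrightarrow\quad\|H_{12}R_\tau^{-1/2}\|\le C\sqrt t. \tag{11}$$

The eigenvalues of $N$ of modulus greater than $\tau$ belong to a space $W$ of dimension at most $s$. The $W$-block of $R_\tau^{-1/2}NR_\tau^{-1/2}+M$ has an inverse of norm at most $2$. Its Schur complement therefore has norm at most $\frac32+\frac12=2$. Hence $H_{22}$ is within $2\tau$ of a matrix of rank at most $s$.

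Also $\|H_{22}\|\le\frac32t$ and $\|H_{22}y\|\le\frac32\sqrt t\,\|R_\tau^{1/2}y\|$. Since $\sqrt\tau\|y\|\le\|R_\tau^{1/2}y\|$, inequality (4) gives (11).

Now set $M_\tau=-R_\tau^{-1/2}X^0_{22}R_\tau^{-1/2}$. By (10),
$$\|M_\tau\|\le C\|E_{12}R_\tau^{-1/2}\|^2,$$
and at $\tau=t$ the right side is at most $Ct$. Whenever $\|M_\tau\|\le\frac12$, applying (11) to $E$ improves this to $\|M_\tau\|\le Ct\le\frac14$. By continuity in $\tau$, the improved bound holds on all of $[\tau_0,t]$.

Take $\tau=\tau_0$. Given $0\ne H\in\mathcal K$, rescale it so that $\|R_\tau^{-1/2}H_{22}R_\tau^{-1/2}\|=\frac14$. Apply (11) to $E$ and to $E+H$, and subtract. By homogeneity, for all $H\in\mathcal K$,
$$\|E_{12}R_\tau^{-1/2}\|\le C\sqrt t,\qquad\|H_{12}R_\tau^{-1/2}\|\le C\sqrt t\,\|R_\tau^{-1/2}H_{22}R_\tau^{-1/2}\|. \tag{12}$$

*Proof of (ii).* The weight is $S=\operatorname{diag}(\Lambda,R_\epsilon)$, and $R_\epsilon\preceq R_{\tau_0}\preceq(\vartheta/t)R_\epsilon$. Write $\tilde Y=S^{-1/2}YS^{-1/2}$ for any $Y$. Put $H=X^+-X^0$ and $h=\|\tilde H\|_F$. By (3), $\|H\|\le C\|H_{22}\|\le Cth$. Together with (10) and (12), this gives
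$$\|\tilde X^0_{11}\|\le C,\qquad\|\tilde X^0_{12}\|\le C\sqrt\vartheta,\qquad\|\tilde X^0_{22}\|\le C\vartheta,$$
$$\|\tilde H_{11}\|\le Cth,\qquad\|\tilde H_{12}\|\le C\sqrt\vartheta\,h,\qquad\|\tilde H_{22}\|\le h.$$
Optimality of $X^+$ gives $\langle\tilde X^+,\tilde H\rangle=0$. Therefore $h^2=-\langle\tilde X^0,\tilde H\rangle\le C\vartheta h$. So $h\le C\vartheta$, which proves (ii).

*Proof of (iii).* By the bounds above, $\tilde X^+_{11}=I+O(\vartheta)$, and its Schur complement $M'$ in $\tilde X^+$ has norm at most $C\vartheta$. Thus $X^+$ is a matrix of rank $r$ plus $\operatorname{diag}(0,N')$, where $N'=R_\epsilon^{1/2}M'R_\epsilon^{1/2}$. In particular, $\sigma_{r+l}(X^+)\le\sigma_l(N')$ for all $l$.

Split $N'$ along the top $s$ eigenvectors of $R_\epsilon$. Its off-diagonal block has norm at most $b:=C\vartheta\sqrt{t\bar\epsilon}$, and its lower diagonal block has norm at most $C\vartheta\bar\epsilon\le b$.

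If $\sigma_s(N')\le4b$, then (iii) is immediate. Otherwise the upper diagonal block has least singular value at least $\sigma_s(N')-2b\ge\sigma_s(N')/2$. Its Schur complement gives
$$\sigma_{s+1}(N')\le C\vartheta\bar\epsilon+2b^2/\sigma_s(N').$$
Multiplying by $\sigma_s(N')$, which is at most $C\vartheta t$, proves (iii). ∎

**Proof of Theorem 4.1(a).** Under the plain rule $\vartheta=t$, so Lemma D.1(ii) is the claim. If $\bar\epsilon=0<t$, apply it with $\epsilon\downarrow0$. If $t=0$, then $X^+=X^0$ by (3).

Now consider the monotone rule, with subscripts denoting the iteration. If $s\le1$, parts (i) and (ii) give inductively
$$\bar\epsilon_{k+1}\le t_{k+1}\le Ct_k^2\le\bar\epsilon_k,$$
so the two rules coincide.

Let $s=2$. Then $\vartheta_1=t_1$. If $\epsilon_{k+1}=\bar\epsilon_{k+1}$, then $\vartheta_{k+1}=t_{k+1}\le C\vartheta_k^2$ by (ii). Otherwise $\epsilon_{k+1}=\epsilon_k$. In that case (i), applied to $X^{(k+1)}$, and (iii) give
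$$\vartheta_{k+1}=\frac{t_{k+1}\bar\epsilon_{k+1}}{\epsilon_k}\le C\vartheta_k^2\,\frac{t_k\bar\epsilon_k}{\epsilon_k}=C\vartheta_k^3 .$$
If some $\epsilon_k$ vanishes, the rank never increases afterwards, the two rules coincide from then on, and we set $\vartheta_k=t_k$. In all cases $t_{k+1}\le\vartheta_{k+1}\le C\vartheta_k^2$, which proves the claim. ∎

## E Proof of Failure below the Threshold

### E.1 Completions that miss the true coordinates

Assume (2). We first show that, with high probability, $Y=\{1,\dots,\lfloor n/2\rfloor\}$ contains an independent $q$-set $B$ with $N(B)=\emptyset$. By monotonicity, we may take $np^q=\lambda:=(1-\eta)q\log n$.

A given set qualifies with probability $(1+o(1))e^{-\lambda}$, so the expected number of such sets has order $n^{\eta q}$. Two distinct sets both qualify with probability at most
$$(1-2p^q+p^{q+1})^{n-2q}=(1+o(1))e^{-2\lambda}.$$
Chebyshev's inequality proves the claim. With high probability, all degrees are also $o(n)$. So the set $W$ of vertices outside $B$ with no neighbor in $B$ has size $n-o(n)$.

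Relabel so that $B=\{1,\dots,q\}$. Equip $\mathbb R^r\times\mathbb R^{q-1}\times\mathbb R^{q-1}$ with the quadratic form
$$\Phi(\mathbf p,a,b)=\|\mathbf p\|^2+\langle a,b\rangle .$$
Choose $a_1,\dots,a_q$ that span $\mathbb R^{q-1}$ and sum to zero. Any $q-1$ of them are then linearly independent. For a small $u\ne0$, put $\hat{\mathbf p}_1=\mathbf p_1+u$, and $\hat{\mathbf p}_i=\mathbf p_i$ for the other $i\in B$. Define
$$x_i=(\hat{\mathbf p}_i,a_i,0)\quad(i\in B),\qquad x_j=(\mathbf p_j,0,b_j)\quad(j\notin B).$$

Edges outside $B$ have the correct $\Phi$-length for every choice of the $b_j$. An edge $\{i,j\}$ with $i\in B$ requires
$$\langle a_i,b_j\rangle=\|\hat{\mathbf p}_i-\mathbf p_j\|^2-\|\mathbf p_i-\mathbf p_j\|^2. \tag{13}$$
Each $j$ has at most $q-1$ neighbors in $B$, so (13) has a solution $b_j=O(\|u\|)$. For $j\in W$ there is no constraint. There we choose $b_j=O(\|u\|)$ generically, so that the points $(\mathbf p_j,b_j)$, $j\in W$, are in general position.

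Let $\hat X$ be the centered Gram matrix of $x$ with respect to $\Phi$. It is a completion, and $\hat X\to X^0$ as $u\to0$. The points of $x$ affinely span the whole space, so $\operatorname{rank}\hat X=r+2q-2\le\tilde r$.

Suppose that $(\langle u,\mathbf p_j\rangle)_j$ lies in $\operatorname{range}\hat X$. Then $\langle u,\mathbf p_j\rangle=f(x_j)$ for all $j$, for some affine function $f$. The points of $W$ force $f(\mathbf p,a,b)=\langle u,\mathbf p\rangle+\langle\alpha,a\rangle$ for some $\alpha$. Summing over $B$ gives $\|u\|^2=0$, a contradiction. This completes the proof of Theorem 4.2. ∎

**Proof of Theorem 4.1(b).** Let $Q$ be the orthogonal projection onto $\ker\hat X$. We have just shown that $2d:=\|X^0Q\|>0$. Under either rule,
$$\epsilon_k\le\sigma_{\tilde r+1}(X^{(k)})\le\|X^{(k)}Q\|,$$
so $\|S_kQ\|\le2\|X^{(k)}Q\|$. Since $X^{(k)}$ is feasible in step 3, we have $X^{(k+1)}=S_k^{1/2}MS_k^{1/2}$ with $\|M\|_F\le\sqrt n$. Hence
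$$\|X^{(k+1)}\|\le\sqrt n\,\|X^{(k)}\|,\qquad\|X^{(k+1)}Q\|^2\le2n\|X^{(k)}\|\,\|X^{(k)}Q\|.$$
If $X^{(1)}=\hat X$, then $X^{(k)}Q=0$ for all $k$. If $X^{(1)}\to\hat X$, then $X^{(k)}Q\to0$ for each fixed $k$. Both claims now follow from $\|X^{(k)}-X^0\|\ge2d-\|X^{(k)}Q\|$. ∎

### E.2 Proof of Theorem 4.1(c)

Here $q=2$, and we take $a_1=1$ and $a_2=-1$. The matrix $\hat X$ has signature $(r+1,1)$. A *flex* is an assignment of velocities that preserves all edge lengths to first order.

*Step 1: the Euclidean framework $(\mathbf p_j,b_j)_{j\notin B}$ is infinitesimally rigid in $\mathbb R^{r+1}$.* The choice of $B$ depends only on edges meeting $Y$. So the graph on $W'=W\setminus Y$ is still random, and $|W'|p\ge2\log n$. Inequality (3), in dimension $r+1$ with $s=0$, shows that with high probability the framework on $W'$ is infinitesimally rigid.

By Chernoff's inequality, with high probability every vertex has at least $np/5$ neighbors outside $Y$, and any two vertices have $o(np)$ common neighbors. Thus every vertex outside $B$ has at least $r+2$ neighbors in $W'$. These neighbors determine its velocity.

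*Step 2: no nonzero $H\in\mathcal K$ has its range in $\operatorname{range}\hat X$.* Such an $H$ is the Gram matrix of $x$ for a quadratic form $F$ that vanishes on $x_i-x_j$ for all edges. The gradient of $F|_{a=0}$ defines a flex of the framework in Step 1, so $F|_{a=0}=0$. Hence
$$F=a\,(\langle v,\mathbf p\rangle+\kappa a+\kappa'b)$$
for some $v,\kappa,\kappa'$. Vertices $1$ and $2$ each have at least $r+1$ neighbors. By (13) and general position, the edges at vertex $2$ force $v=0$ and $\kappa=0$. The edges at vertex $1$ then force $\kappa'=0$.

*Step 3: an error bound.* The tangent space of the rank-$(r+2)$ manifold at $\hat X$ is $\hat T=\{H:QHQ=0\}$. Every element of $\mathcal K\cap\hat T$ is the derivative of the Gram matrix along a flex $(\dot{\mathbf p},\dot a,\dot b)$ of $x$.

Outside $B$, the pair $(2\dot{\mathbf p},\dot a)$ is a flex of the framework in Step 1, so it is an infinitesimal Euclidean motion of $(\mathbf p,b)$. Together with $\dot b=0$, such a motion defines an infinitesimal isometry of $\Phi$. After subtracting it, $\dot{\mathbf p}$ and $\dot a$ vanish outside $B$.

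The flexes with this property form the tangent space of a smooth family of exact solutions: vary $x_1$, $x_2$ and $(b_j)_{j\in W}$ freely, and solve the single edge equation for each remaining $b_j$. Consequently, there is a manifold $\Sigma\ni\hat X$ of completions of rank $r+2$ whose tangent space at $\hat X$ is $\mathcal K\cap\hat T$. We claim that
$$\operatorname{dist}(X,\Sigma)\le C\sigma_{r+3}(X)\quad\text{for all completions $X$ near }\hat X. \tag{14}$$

Indeed, let $X\to\hat X$ outside $\Sigma$. Along a subsequence, the unit vectors pointing to $X$ from a Frobenius-nearest point of $\Sigma$ converge to some $H\in\mathcal K$ orthogonal to $\mathcal K\cap\hat T$. Then $\sigma_{r+3}(X)/\operatorname{dist}(X,\Sigma)\to\|QHQ\|>0$, which proves (14).

*Step 4: convergence.* Let $X$ be a completion near $\hat X$, and put $\epsilon=\sigma_{r+3}(X)$. Take blocks with respect to the leading $r+2$ singular vectors of $X$. By Step 2 and continuity,
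$$\|H\|\le C(\|H_{12}\|+\|H_{22}\|)\qquad(H\in\mathcal K).$$
In particular, $X^+=X$ if $\epsilon=0$.

If $\epsilon>0$, use (14) to choose $X'\in\Sigma$ with $\|X'-X\|\le C\epsilon$. Then $X'_{12}=O(\epsilon)$ and $X'_{22}=O(\epsilon^2)$. Put $H=X^+-X'$ and $h=\|\tilde H\|_F$, in the notation of Appendix D. We have $\|H\|\le C\sqrt\epsilon\,h$, and optimality gives
$$h^2=-\langle\tilde X',\tilde H\rangle\le C\sqrt\epsilon\,h .$$
Thus $\|H\|\le C\epsilon$ and $\|H_{22}\|\le\epsilon h\le C\epsilon^{3/2}$. Taking a Schur complement, we obtain
$$\|X^+-X\|\le C\epsilon,\qquad\sigma_{r+3}(X^+)\le C\epsilon^{3/2}.$$

From every start sufficiently near $\hat X$, the smoothing parameters therefore decrease superlinearly, and the two rules coincide. The iterates travel a total distance $O(\epsilon_1)$. They converge to a completion of signature $(r+1,1)$ near $\hat X$. ∎
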